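\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\dep}{\mathsf{dp}}
\newcommand{\dia}[1]{\langle D_{#1}\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\lo}[1]{\mathbf{#1}}

\title{Uniform Lyndon Agent-interpolation of Distributed Knowledge:\\
A Classification over the Modal Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform agent-interpolation eliminates agent symbols as well as propositional
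variables. Su (2026) studied it for $\lo K$, $\lo{KD}$ and $\lo{KT}$ with
distributed knowledge. We classify its Lyndon version for the fifteen logics of
the modal cube, with all agents obeying the same logic. It always holds in the
six logics that are neither transitive nor Euclidean. In the six Euclidean
logics it holds exactly when the input uses at most two agents or at most one
agent is retained. In the remaining three it holds exactly when no agent is
retained. In every positive case an interpolant with $2^{O(n)}$ distinct
subformulas is computable in time $2^{O(n)}$ from an input of size $n$, and this
is optimal if an agent is retained. With at least two agents, the polarities of
agent symbols can also be respected exactly in $\lo K$, $\lo{KT}$, $\lo{KB}$ and
$\lo{KTB}$.
\end{abstract}

\section{Introduction}

A logic has Craig interpolation if each valid implication $\alpha\to\beta$
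factors through a formula in the vocabulary common to $\alpha$ and $\beta$. The
uniform interpolation property (UIP) asks for a formula that depends only on
$\alpha$ and the vocabulary (a post-interpolant), or only on $\beta$ and the
vocabulary (a pre-interpolant). In the Lyndon version, positive and negative
occurrences of a variable are separate items of the vocabulary. In the agent
version, the vocabulary also contains agent symbols.

After the proof of UIP for intuitionistic logic by Pitts \cite{Pitts}, the
property was obtained for $\lo K$ by Ghilardi \cite{Ghilardi} and Visser
\cite{Visser}, and by sequent methods for $\lo K$ and $\lo{KT}$ by
B\'ilkov\'a \cite{Bilkova}. It fails in $\lo{S4}$ and $\lo{K4}$
\cite{GZ,Bilkova}. For one agent, the Lyndon version is due to Kurahashi
\cite{Kurahashi} for $\lo K$, $\lo{KD}$, $\lo{KT}$, $\lo{KB}$, $\lo{KDB}$ and
$\lo{KTB}$, and van der Giessen, Jalali and Kuznets \cite{GJK} treat the
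Euclidean logics. For several agents without group operators, see
\cite{Wolter,FLD}.

For distributed knowledge, Craig interpolation with agent symbols was proved by
Murai and Sano \cite{MS} for several logics with cut-free calculi. Murai, Liu
and Sano \cite{MLS} give a proof for $\lo{K45}$, $\lo{KD45}$ and $\lo{S5}$.
B\'ilkov\'a, Fussner and Kuznets \cite{BFK} proved Lyndon agent-interpolation
for multi-agent $\lo{S5}$ and left its extension to distributed knowledge open.
(For Lyndon interpolation in multi-modal logics with converses, see
\cite{Lyon}.) The two papers closest to ours concern UIP. The main theorem of Su
\cite{Su} eliminates variables and agents in $\lo K$, $\lo{KD}$ and $\lo{KT}$
with distributed knowledge, without polarities or size bounds. Wang and Fang
\cite{WF} eliminate variables only. They state UIP for these three logics and
also for $\lo{K45}$, $\lo{KD45}$ and $\lo{S5}$, for any number of agents.

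This paper determines the exact range of Su's theorem in the modal cube. Let the
input formula have modal depth $d$ and agents in $A$, and let $B\subseteq A$ be
the set of retained agents. Theorem~\ref{thm:class} gives the following table.

\begin{center}\small
\begin{tabular}{|l|l|l|}\hline
Logics & Uniform Lyndon interpolants for all inputs & Depth bound\\\hline
$\lo K,\lo{KD},\lo{KT},\lo{KB},\lo{KDB},\lo{KTB}$ & for all $A$ and $B$ & $d$\\
$\lo{K45},\lo{KD45},\lo{KB5},\lo{S5}$ & iff $|A|\le2$ or $|B|\le1$
 & $d+1$ if $|A|\le2$\\
$\lo{K5},\lo{KD5}$ & iff $|A|\le2$ or $|B|\le1$ & $4d$ if $|A|\le2$\\
$\lo{K4},\lo{KD4},\lo{S4}$ & iff $B=\emptyset$ & $0$ if $B=\emptyset$\\\hline
\end{tabular}
\end{center}

One construction covers all positive cases. When repeated subformulas are
shared, it runs in single exponential time, which is optimal for
$B\neq\emptyset$. It also yields non-uniform Lyndon agent-interpolation in all
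fifteen logics (Theorem~\ref{thm:lyndon}), including the case asked for in
\cite{BFK}. We further consider a stronger property, which separates the
occurrences of an agent in boxes from those in diamonds. With at least two
agents it holds exactly in $\lo K$, $\lo{KT}$, $\lo{KB}$ and $\lo{KTB}$
(Theorem~\ref{thm:signedclass}).

We depart from earlier work at two points. The failure in the Euclidean logics
occurs already when one variable and no agent is eliminated. So the statements
of \cite{WF} about $\lo{K45}$, $\lo{KD45}$ and $\lo{S5}$ do not hold for three
or more agents. Also, the formula computed in \cite[Section 5]{Su} is not always
an interpolant (Example~\ref{ex:su}). The existence statement of \cite{Su} is
correct, and we derive it independently.

Our proofs combine several known techniques: type elimination \cite{Pratt},
unravelling for distributed knowledge \cite{FHMV}, the use of pairs of types for
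Lyndon interpolation \cite[Section 7]{BCI}, and the elimination of variables by
projecting an automaton \cite{DH}. The additional work lies in projecting groups
onto the retained agents and in determining when the resulting recursion stops.

Section~\ref{sec:syntax} fixes the language and the interpolation properties.
Section~\ref{sec:types} introduces types, and Section~\ref{sec:tree} builds tree
models from them. Section~\ref{sec:basic} defines the interpolants and proves
the main theorem for the logics in the first row of the table.
Section~\ref{sec:euclid} treats the other logics and completes the
classification.

\section{Syntax and Semantics}\label{sec:syntax}

Let $\Agt$ be a finite set of agents. A \emph{group} is a non-empty subset of
$\Agt$. Formulas are built from countably many variables, in negation normal
form:
\[
\alpha::=p\mid\neg p\mid\top\mid\bot\mid\alpha\wedge\alpha\mid\alpha\vee\alpha
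\mid D_G\alpha\mid\dia G\alpha ,
\]
where $G$ is a group. Negation is defined by the De Morgan dualities, and $\to$
and $\leftrightarrow$ are abbreviations. We write $D_a$ and $D_{ab}$ for
$D_{\{a\}}$ and $D_{\{a,b\}}$. Empty conjunctions and disjunctions are $\top$
and $\bot$.

The set of subformulas of $\alpha$ is $\Sub(\alpha)$, where the literals $p$ and
$\neg p$ both count as atomic. The literals in $\Sub(\alpha)$ form
$\Lit(\alpha)$. The agents occurring in the boxes $D_G$ of $\alpha$ form
$\Agt_\Box(\alpha)$, those in its diamonds $\dia G$ form
$\Agt_\Diamond(\alpha)$, and $\Agt(\alpha)$ is the union of these sets. The
modal depth is $\md(\alpha)$, and the \emph{size} is
$|\alpha|=|\Sub(\alpha)|+|\Agt(\alpha)|$. Algorithms store each subformula once.
Passing to negation normal form changes the size by at most a constant factor.

A \emph{model} is $M=(W,(R_a)_{a\in\Agt},V)$. The operators $D_G$ and $\dia G$
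are the box and diamond of $R_G=\bigcap_{a\in G}R_a$. The letters $\lo D$,
$\lo T$, $\lo B$, $\lo 4$ and $\lo 5$ stand for seriality, reflexivity,
symmetry, transitivity and Euclideanness, with $\lo{S4}=\lo{KT4}$ and
$\lo{S5}=\lo{KT5}$. Throughout, $\LL$ is one of the fifteen logics in the table
above. In an \emph{$\LL$-model} every $R_a$ has the properties named by $\LL$.
These pass to every $R_G$, except for seriality. Points, satisfiability and the
local consequence relation $\alpha\models\beta$ always refer to $\LL$-models.

We call $\LL$ reflexive, symmetric, transitive or Euclidean if all its models
are so. In particular, $\lo{KB5}$ and $\lo{S5}$ are transitive and symmetric.
The six logics that are neither transitive nor Euclidean are \emph{basic}. The
\emph{$\lo D$-logics} are $\lo{KD}$, $\lo{KDB}$, $\lo{KD4}$, $\lo{KD5}$ and
$\lo{KD45}$.

\begin{defn}\label{def:uip}
Let $\alpha$ be a formula, $\Lambda$ a set of literals and $B\subseteq\Agt$. A
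formula $\beta$ is \emph{compatible} if
$\Lit(\alpha)\cap\Lit(\beta)\subseteq\Lambda$ and
$\Agt(\alpha)\cap\Agt(\beta)\subseteq B$. A \emph{post-interpolant of $\alpha$
for $(\Lambda,B)$} is a formula $\theta$ such that:
\begin{enumerate}[(i)]
\item $\Lit(\theta)\subseteq\Lit(\alpha)\cap\Lambda$ and
$\Agt(\theta)\subseteq\Agt(\alpha)\cap B$;
\item $\alpha\models\theta$;
\item $\alpha\models\beta$ implies $\theta\models\beta$, for every compatible
$\beta$.
\end{enumerate}
A \emph{pre-interpolant} is defined by reversing the entailments. \emph{Signed}
interpolants for $(\Lambda,B_\Box,B_\Diamond)$ are defined by replacing each
condition on $\Agt(\cdot)$ and $B$, in (i) and in compatibility, by two
conditions: one on $\Agt_\Box(\cdot)$ and $B_\Box$, and one on
$\Agt_\Diamond(\cdot)$ and $B_\Diamond$.
\end{defn}

A formula $\theta$ is a pre-interpolant of $\alpha$ for $(\Lambda,B)$ iff
$\neg\theta$ is a post-interpolant of $\neg\alpha$ for
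$(\{\neg\ell\mid\ell\in\Lambda\},B)$. In the signed case one also exchanges
$B_\Box$ and $B_\Diamond$. It therefore suffices to study post-interpolants.

\section{Types and Structural Properties}\label{sec:types}

\begin{defn}
The set $\Sigma(\alpha)$ consists of $\Sub(\alpha)\cup\{\top\}$ and the
following formulas:
\begin{itemize}
\item if $\LL\in\{\lo{K5},\lo{KD5}\}$, the formula $\heartsuit\heartsuit\gamma$
for each $\heartsuit\gamma\in\Sub(\alpha)$, where $\heartsuit$ is a box or a
diamond;
\item if $\LL$ is a $\lo D$-logic or $\lo{KB5}$, the formula $\dia a\top$ for
each $a\in\Agt(\alpha)$.
\end{itemize}
The \emph{$\alpha$-type} of a point is the set of members of $\Sigma(\alpha)$
true at it. An \emph{$\alpha$-type} is a set that arises in this way.
\end{defn}

The set $\Sigma(\alpha)$ is closed under subformulas and has at most
$2|\alpha|+1$ elements.

\begin{defn}
A set $t\subseteq\Sigma(\alpha)$ is a \emph{Hintikka set} for $\alpha$ if the
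following hold.
\begin{enumerate}[(H1)]
\item $t$ contains neither $\bot$ nor complementary literals. It contains both
conjuncts of each of its conjunctions, and some disjunct of each of its
disjunctions.
\item If $\LL$ is reflexive, $D_G\gamma\in t$ implies $\gamma\in t$.
\item If $\LL$ is a $\lo D$-logic, $\dia a\top\in t$ for all $a\in\Agt(\alpha)$.
\item If $\LL=\lo{KB5}$, $D_G\gamma\in t$ and $\dia a\top\in t$ for all
$a\in G$, then $\gamma\in t$.
\end{enumerate}
Let $t,s$ be Hintikka sets and let $G\subseteq\Agt$, possibly empty. We write
$t\to_Gs$ if (R7) holds, and (R1)--(R6) hold for all groups $H\subseteq G$ and
all $D_H\gamma,\heartsuit\delta\in\Sub(\alpha)$ with
$\heartsuit\in\{D_H,\dia H\}$.
\begin{enumerate}[(R1)]
\item $D_H\gamma\in t$ implies $\gamma\in s$.
\item If $\LL$ is symmetric, $D_H\gamma\in s$ implies $\gamma\in t$.
\item If $\LL$ is transitive, $D_H\gamma\in t$ implies $D_H\gamma\in s$.
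\item If $\LL$ is Euclidean, $D_H\gamma\in s$ implies $\gamma\in s$.
\item If $\LL$ is transitive and Euclidean, $\heartsuit\delta\in t$ iff
$\heartsuit\delta\in s$.
\item If $\LL\in\{\lo{K5},\lo{KD5}\}$, the statements
$\heartsuit\heartsuit\delta\in t$, $\heartsuit\heartsuit\delta\in s$ and
$\heartsuit\delta\in s$ are equivalent.
\item If $\LL=\lo{KB5}$, then $\dia a\top\in t\cap s$ for all
$a\in G\cap\Agt(\alpha)$.
\end{enumerate}
\end{defn}

By definition, $t\to_\emptyset s$ always holds, and
\begin{equation}\label{eq:mono}
\text{if } t\to_{G'}s \text{ and } G\cap\Agt(\alpha)\subseteq G',
\text{ then } t\to_Gs .
\end{equation}

\begin{prop}\label{prop:types}
Every $\alpha$-type is a Hintikka set. If $wR_Gv$, and $w,v$ have
$\alpha$-types $t,s$, then $t\to_Gs$.
\end{prop}

\begin{proof}
Let $R$ be a Euclidean relation. Write $R(w)$ and $R^2(w)$ for the sets of
points reached from $w$ in one and in two steps. Then
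\begin{equation}\label{eq:euclid}
wRv\quad\text{implies}\quad v\in R(v)=R^2(w)=R^2(v).
\end{equation}
Indeed, $vRv$ and $R(v)\subseteq R^2(w)$ are clear. If $wRyRz$, then $yRv$ and
hence $vRz$. This proves $R(v)=R^2(w)$, and the same argument applied to $vRv$
proves $R(v)=R^2(v)$. If $R$ is also transitive, then $R(w)=R(v)$.

Since $wR_Hv$ for all groups $H\subseteq G$, these facts give (R4)--(R6). In a
$\lo{KB5}$-model, a point with an $R_a$-successor or an $R_a$-predecessor is
$R_a$-reflexive. This gives (H4) and (R7). The other conditions follow directly
from the frame properties.
\end{proof}

\section{Tree Model Property}\label{sec:tree}

A \emph{tree over $A\subseteq\Agt$} is a rooted, possibly infinite tree whose
edges are directed away from the root and labelled by non-empty subsets of $A$.
The depth of a node $x$ is $\dep(x)$, and the root has depth $0$. A
\emph{$G$-edge} is an edge whose label \emph{includes} $G$. A node is
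\emph{$G$-entered} if it has an incoming $G$-edge. Two nodes, possibly equal,
are \emph{$G$-connected} if the undirected path between them consists of
$G$-edges. In these terms we write $a$ for $\{a\}$.

\begin{defn}
For a group $G$, the relation $S_G$ on the nodes is given as follows.
\begin{center}\small
\begin{tabular}{|l|l|}\hline
$\LL$ & $xS_Gy$ holds iff\\\hline
$\lo K,\lo{KD}$ & $(x,y)$ is a $G$-edge\\
$\lo{KB},\lo{KDB}$ & $(x,y)$ or $(y,x)$ is a $G$-edge\\
$\lo{K4},\lo{KD4}$ & a non-empty directed path of $G$-edges leads from $x$ to $y$\\
$\lo{KT},\lo{KTB},\lo{S4}$ & $x=y$, or the condition for
 $\lo K,\lo{KB},\lo{K4}$ respectively holds\\
$\lo{K5},\lo{KD5}$ & $(x,y)$ is a $G$-edge, or $x,y$ are $G$-connected and both
 $G$-entered\\
$\lo{K45},\lo{KD45}$ & $x,y$ are $G$-connected and $y$ is $G$-entered\\
$\lo{KB5}$ & $x,y$ are $G$-connected and $y$ lies on a $G$-edge\\
$\lo{S5}$ & $x,y$ are $G$-connected\\\hline
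\end{tabular}
\end{center}
A \emph{tree model} has the nodes as its points, with $R_a=S_{\{a\}}$ for
$a\in A$ and $R_a$ the identity for $a\notin A$.

If $\LL$ is transitive and Euclidean, a node is \emph{$G$-blocked} when it is
$G$-entered. If $\LL\in\{\lo{K5},\lo{KD5}\}$, a node is \emph{$G$-blocked} when
both it and its parent are $G$-entered. In the other logics no node is blocked.
\end{defn}

Blocked nodes will borrow their witnesses from an ancestor. This adapts to
groups the consolidation conditions of \cite{BFK}.

\begin{prop}\label{prop:frame}
Take a tree model over $A$. If $\LL$ is a $\lo D$-logic, assume that for each
$a\in A$ every node has an outgoing $a$-edge or is $a$-blocked. Then the tree
model is an $\LL$-model. Moreover, without this assumption, $R_G=S_G$ for all
groups $G\subseteq A$, with one exception: in $\lo{KB5}$, $R_G$ also contains
$(x,x)$ whenever $x$ lies on an $a$-edge for each $a\in G$.
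\end{prop}

\begin{proof}
Being $a$-connected is an equivalence relation. In $\lo{K5}$ and $\lo{KD5}$,
two $R_a$-successors of a node are $a$-connected and $a$-entered, so $R_a$ is
Euclidean. The remaining properties other than seriality can be read off the
table. Seriality follows because $a$-edges belong to $R_a$ and $a$-blocked nodes
are $R_a$-reflexive.

Clearly $S_G\subseteq R_G$. For the converse, recall that two nodes are joined
by a unique path and that a node has at most one incoming edge. Hence nodes that
are $a$-connected for all $a\in G$ are $G$-connected, and a node that is
$a$-entered for all $a\in G$ is $G$-entered. This covers every row but
$\lo{KB5}$. In that row, if $x\ne y$, the last edge of the path from $x$ to $y$
is a $G$-edge on which $y$ lies. The case $x=y$ is the stated exception.
\end{proof}

\begin{defn}
Let $k\in\mathbb N\cup\{\infty\}$. An assignment $x\mapsto t_x$ of Hintikka sets
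to nodes is \emph{correct up to $k$} if every node $x$ with $\dep(x)<k$
satisfies:
\begin{enumerate}[(C1)]
\item $t_x\to_Gt_y$ for each edge $(x,y)$ with label $G$;
\item if $\dia G\gamma\in t_x$ and $x$ is not $G$-blocked, then $\gamma\in t_y$
for some edge $(x,y)$ with label $G$.
\end{enumerate}
\end{defn}

\begin{lem}[Truth lemma]\label{lem:truth}
Take a tree model over $A\supseteq\Agt(\alpha)$ and an assignment of Hintikka
sets for $\alpha$ that is correct up to $k$. Suppose that $\alpha$ belongs to
the set at the root, and that the literals of each $t_x$ are true at $x$. Then
$\alpha$ is true at the root in each of the following cases.
\begin{enumerate}[(a)]
\item $k=\infty$.
\item $k=f(\md(\alpha))$, where $f:\mathbb N\to\mathbb N$ is strictly
increasing, and every node reached from the root in $j$ steps along the
relations $R_a$, $a\in\Agt(\alpha)$, has depth at most $f(j)$.
\end{enumerate}
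\end{lem}

\begin{proof}
Call $x$ \emph{safe} if $\dep(x)<k$ and all its $R_a$-successors, for
$a\in\Agt(\alpha)$, have depth at most $k$. We prove two claims for a safe node
$x$.

\emph{Claim 1. If $D_G\gamma\in t_x\cap\Sub(\alpha)$ and $xR_Gy$, then
$\gamma\in t_y$.}
By safety, (C1) applies to the edges of the path between $x$ and $y$, to the
edges entering $x$ or $y$, and to the edges leaving $x$. We use the description
of $R_G$ in Proposition~\ref{prop:frame}.
\begin{itemize}
\item Let $\LL$ be non-Euclidean. If $x=y$, then $\LL$ is reflexive and (H2)
applies. Otherwise use (R1) or (R2) in a basic logic, and (R3) followed by (R1)
in a transitive one.
\item Let $\LL\in\{\lo{K5},\lo{KD5}\}$. If $(x,y)$ is a $G$-edge, use (R1).
Otherwise (R6) for the edge entering $x$ gives $D_GD_G\gamma\in t_x$, and (R6)
along the path gives $D_GD_G\gamma\in t_y$. Then (R6) and (R4) for the edge
entering $y$ give $\gamma\in t_y$.
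\item Let $\LL$ be transitive and Euclidean. By (R5) along the path,
$D_G\gamma\in t_y$. Then $\gamma\in t_y$ follows from (R4) in $\lo{K45}$ and
$\lo{KD45}$, and from (H2) in $\lo{S5}$. In $\lo{KB5}$, for each $a\in G$ the
node $y$ lies on an $a$-edge to which (C1) applies. So (R7) and (H4) give
$\gamma\in t_y$.
\end{itemize}

\emph{Claim 2. If $\dia G\gamma\in t_x\cap\Sub(\alpha)$, then $\gamma\in t_y$
for some $y$ with $xR_Gy$.}
If $x$ is not $G$-blocked, use (C2). Otherwise let $z$ be the nearest ancestor
of $x$ that is not $G$-blocked. It exists because the root is not blocked. The
path from $z$ to $x$ consists of $G$-edges. If $\LL$ is transitive, (R5) gives
$\dia G\gamma\in t_z$. If not, then $z$ is $G$-entered, because its child on the
path is $G$-blocked. In this case (R6) gives successively
$\dia G\dia G\gamma\in t_x$, $\dia G\dia G\gamma\in t_z$ and
$\dia G\gamma\in t_z$. By (C2), some edge $(z,y)$ with label $G$ has
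$\gamma\in t_y$. The nodes $x$ and $y$ are $G$-connected and $G$-entered, so
$xR_Gy$.

In case (a) all nodes are safe. By (H1) and the claims, induction on
$\gamma\in\Sub(\alpha)$ shows that $\gamma\in t_x$ implies the truth of $\gamma$
at $x$. In case (b), make the same induction for the nodes $x$ reached in $j$
steps with $j+\md(\gamma)\le\md(\alpha)$. If $\gamma$ begins with a modality,
then $f(j)<f(j+1)\le k$. So $x$ is safe, and the induction hypothesis applies to
its successors.
\end{proof}

\begin{cor}\label{cor:dec}
Satisfiability of $\alpha$ can be decided, and the set of $\alpha$-types can be
computed, in time $2^{O(|\alpha|)}$.
\end{cor}

\begin{proof}
Start with all Hintikka sets. Repeatedly delete any $t$ containing some
$\dia G\gamma$ for which no remaining $s$ has $t\to_Gs$ and $\gamma\in s$. This
takes time $2^{O(|\alpha|)}$. By Proposition~\ref{prop:types}, no type is
deleted. Conversely, a surviving set that contains $\alpha$ unfolds into a tree
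over $\Agt(\alpha)$ with an assignment correct up to $\infty$. Make $p$ true at
$x$ iff $p\in t_x$. By (H3), (C2) and Proposition~\ref{prop:frame} we have an
$\LL$-model, and by Lemma~\ref{lem:truth}(a) its root satisfies $\alpha$.

Finally, $t\subseteq\Sigma(\alpha)$ is a type iff
$\bigwedge t\wedge\bigwedge\{\neg\gamma\mid\gamma\in\Sigma(\alpha)\setminus t\}$
is satisfiable, and this formula has size $O(|\alpha|)$.
\end{proof}

\section{Main Theorem of the Basic Logics}\label{sec:basic}

Fix $\alpha$, $\Lambda$ and $B$. Definition~\ref{def:uip} depends only on
$\Lambda\cap\Lit(\alpha)$ and $B\cap\Agt(\alpha)$, so we assume
$\Lambda\subseteq\Lit(\alpha)$ and $B\subseteq\Agt(\alpha)$. Up to and including
Corollary~\ref{cor:stable}, $\LL$ is any of the fifteen logics.

\begin{defn}\label{def:E}
Let $t$ and $s$ range over $\alpha$-types. Put
$E_0(t)=\bigwedge(t\cap\Lambda)$ and $E_{k+1}(t)=E_0(t)\wedge X_{k+1}(t)$, where
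\begin{align*}
X_{k+1}(t)={}&\bigwedge_{\emptyset\ne G\subseteq B}
 D_G\bigvee\{E_k(s)\mid t\to_Gs\}\\
&\wedge\bigwedge_{\dia G\gamma\in t,\ G\cap B\ne\emptyset}
 \dia{G\cap B}\bigvee\{E_k(s)\mid t\to_Gs,\ \gamma\in s\}.
\end{align*}
The \emph{$k$-th $\E$-formula} is $\E_k=\bigvee\{E_k(t)\mid\alpha\in t\}$.
\end{defn}

The first line ranges over all non-empty subsets of $B$, including those that do
not occur in $\alpha$. The next example shows why.

\begin{ex}\label{ex:su}
In $\lo K$, let $\Gamma$ consist of $D_1p$ and $D_2\neg p$. The sequent
$\Gamma\Rightarrow D_{12}\bot$ is valid. The formula
$\mathcal A_{(p,3)}(\Gamma;\emptyset)$ of \cite[Definition 5.1]{Su} has one
diamond for each box in $\Gamma$, and is equivalent to
$\dia1\bot\vee\dia2\bot$. Clause (iii) of \cite[Theorem 5.3]{Su} would require
$\Rightarrow\mathcal A_{(p,3)}(\Gamma;\emptyset),D_{12}\bot$ to be valid, which
it is not.
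\end{ex}

\begin{prop}\label{prop:E}
For all $k$ and $t$:
\begin{enumerate}[(1)]
\item $\Lit(\E_k)\subseteq\Lambda$, $\Agt(\E_k)\subseteq B$ and
$\md(\E_k)\le k$;
\item $\E_k$ has size $(k+1)2^{O(|\alpha|)}$ and is computable in time
polynomial in this bound;
\item $E_{k+1}(t)\models E_k(t)$;
\item every point of $\alpha$-type $t$ satisfies $E_k(t)$, and hence
$\alpha\models\E_k$.
\end{enumerate}
\end{prop}

\begin{proof}
Items (1) and (3) follow by induction on $k$. For (2), there are
$N\le2^{2|\alpha|+1}$ types, and Corollary~\ref{cor:dec} computes them. Each
$X_{k+1}(t)$ has at most $2^{|B|}+|\Sigma(\alpha)|$ conjuncts. Each conjunct is
built from at most $N$ formulas of the previous level.

For (4), use induction on $k$, the case $k=0$ being clear. Let $w$ have type
$t$. By Proposition~\ref{prop:types}, the type $s$ of an $R_G$-successor of $w$
satisfies $t\to_Gs$, and by the induction hypothesis that successor satisfies
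$E_k(s)$. This gives the box conjuncts. It also gives the diamond conjuncts,
since $R_G\subseteq R_{G\cap B}$.
\end{proof}

Now let $\beta$ be compatible. A \emph{pair} is $(t,u)$, where $t$ is an
$\alpha$-type and $u$ is a $\neg\beta$-type. Let $m$ be the number of pairs, so
that $m\le2^{2|\alpha|+2|\beta|+2}$. Define
\begin{align*}
Z_k&=\{(t,u)\mid\text{some point of $\neg\beta$-type $u$ satisfies }E_k(t)\},\\
Z_*&=\{(t,u)\mid\text{some point has $\alpha$-type $t$ and $\neg\beta$-type }u\}.
\end{align*}
Proposition~\ref{prop:E} gives $Z_*\subseteq Z_{k+1}\subseteq Z_k$. A
\emph{left demand} of $(t,u)$ is a formula $\dia G\gamma\in t$, and a
\emph{right demand} is a formula $\dia G\gamma\in u$. A pair $(t',u')$
\emph{meets} the demand if $t\to_Gt'$ and $u\to_Gu'$, and $\gamma$ belongs to
$t'$ for a left demand and to $u'$ for a right demand.

\begin{lem}\label{lem:demand}
\begin{enumerate}[(1)]
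\item If $(t,u)\in Z_0$, then $t\cup u$ contains no complementary literals.
\item Each demand of a pair in $Z_*$ is met by a pair in $Z_*$.
\item Each demand of a pair in $Z_{k+1}$ is met by a pair in $Z_k$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Neither $t$ nor $u$ alone contains such literals. Suppose $\ell\in t$ and
$\neg\ell\in u$. Then $\ell\in\Lit(\alpha)\cap\Lit(\beta)\subseteq\Lambda$. A
point witnessing $(t,u)\in Z_0$ would satisfy both $\ell$ and $\neg\ell$.

(2) This follows from Proposition~\ref{prop:types}.

(3) Let $w$ have $\neg\beta$-type $u$ and satisfy $E_{k+1}(t)$.

Consider a left demand $\dia G\gamma$. As $G\subseteq\Agt(\alpha)$,
compatibility gives $G\cap\Agt(\beta)\subseteq G\cap B$. By \eqref{eq:mono} for
$\neg\beta$, the requirement $u\to_Gu'$ therefore follows from
$u\to_{G\cap B}u'$. If $G\cap B\ne\emptyset$, the diamond conjunct of
$X_{k+1}(t)$ supplies an $R_{G\cap B}$-successor $v$ of $w$ and a type $t'$ such
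that $t\to_Gt'$, $\gamma\in t'$ and $v$ satisfies $E_k(t')$. Let $u'$ be the
$\neg\beta$-type of $v$. If $G\cap B=\emptyset$, take any point of $\alpha$-type
$t$ and an $R_G$-successor of it that satisfies $\gamma$. The two types of this
successor form a suitable pair in $Z_*$.

Consider a right demand $\dia G\gamma$. Choose $v$ with $wR_Gv$ that satisfies
$\gamma$, and let $u'$ be its $\neg\beta$-type. Now
$G\cap\Agt(\alpha)\subseteq G\cap B$. By \eqref{eq:mono}, it suffices to find
$t'$ such that $t\to_{G\cap B}t'$ and $v$ satisfies $E_k(t')$. If
$G\cap B\ne\emptyset$, the box conjunct for $G\cap B$ supplies it. Otherwise
take the $\alpha$-type of $v$.
\end{proof}

\begin{lem}\label{lem:amalg}
Let $\beta$ be compatible and let $\E_k\wedge\neg\beta$ be satisfiable. Then
there are a tree model over $\Agt(\alpha)\cup\Agt(\beta)$ and an assignment
$x\mapsto t_x$ of $\alpha$-types such that:
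\begin{enumerate}[(1)]
\item the tree model is an $\LL$-model, and $\neg\beta$ is true at its root;
\item $\alpha$ belongs to the type at the root, and the literals of each $t_x$
are true at $x$;
\item no edge with label $G$ leaves a $G$-blocked node;
\item the assignment is correct up to $k$, and up to $\infty$ if $k\ge m$.
\end{enumerate}
\end{lem}

\begin{proof}
We attach a pair $(t_x,u_x)$ to each node. By assumption, some $(t,u)\in Z_k$
has $\alpha\in t$ and $\neg\beta\in u$. Put it at the root. To \emph{expand $x$
by a pair} means the following. For each demand $\dia G\gamma$ of that pair such
that $x$ is not $G$-blocked, add a child of $x$ along an edge with label $G$,
and attach to it a pair meeting the demand. Whether $x$ is blocked depends only
on the edges above $x$, so this can be done level by level.

Suppose $k\ge m$. Since $|Z_0|\le m$, we have $Z_j=Z_{j+1}$ for some $j\le m$,
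and the pair at the root lies in $Z_j$. By Lemma~\ref{lem:demand}(3), we can
expand every node by its own pair, using only pairs in $Z_j$.

Suppose $k<m$. Expand each node of depth $i<k$ by its own pair, which lies in
$Z_{k-i}$, using pairs in $Z_{k-i-1}$. For a node $x$ of depth at least $k$,
choose $t^*$ with $(t^*,u_x)\in Z_*$. Expand $x$ by $(t^*,u_x)$, using pairs in
$Z_*$.

In both cases (3) and (4) hold, and $x\mapsto u_x$ is correct up to $\infty$. In
a $\lo D$-logic, (H3) makes $\dia a\top$ a demand of every pair, for each
$a\in\Agt(\alpha)\cup\Agt(\beta)$. So Proposition~\ref{prop:frame} applies. Make
$p$ true at $x$ iff $p\in t_x\cup u_x$. All attached pairs lie in $Z_0$, so by
Lemma~\ref{lem:demand}(1) the literals of $t_x\cup u_x$ are true at $x$.
Lemma~\ref{lem:truth}(a), applied to $\neg\beta$, completes (1).
\end{proof}

\begin{thm}\label{thm:lyndon}
If $\beta$ is compatible and $\alpha\models\beta$, then $\E_m\models\beta$.
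Consequently, in each of the fifteen logics, whenever $\alpha\models\beta$ one
can compute in time $2^{O(|\alpha|+|\beta|)}$ a formula $\theta$ with
\[
\alpha\models\theta\models\beta,\qquad
\Lit(\theta)\subseteq\Lit(\alpha)\cap\Lit(\beta),\qquad
\Agt(\theta)\subseteq\Agt(\alpha)\cap\Agt(\beta).
\]
\end{thm}

\begin{proof}
If $\E_m\wedge\neg\beta$ were satisfiable, Lemmas~\ref{lem:amalg} and
\ref{lem:truth}(a) would give a point satisfying $\alpha\wedge\neg\beta$. For
the second statement, take $\Lambda=\Lit(\alpha)\cap\Lit(\beta)$ and
$B=\Agt(\alpha)\cap\Agt(\beta)$, and use Proposition~\ref{prop:E}.
\end{proof}

\begin{cor}\label{cor:stable}
If $\E_k\models\E_j$ for all $j$, then $\E_k$ is a post-interpolant of $\alpha$
for $(\Lambda,B)$. In particular, $\E_0$ is one when $B=\emptyset$.
\end{cor}

\begin{proof}
Proposition~\ref{prop:E} gives (i) and (ii) of Definition~\ref{def:uip}, and
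Theorem~\ref{thm:lyndon} gives (iii). If $B=\emptyset$, each $X_{k+1}(t)$ is
equivalent to $\top$.
\end{proof}

\begin{thm}\label{thm:basic}
Let $\LL$ be basic and let $d=\md(\alpha)$.
\begin{enumerate}[(1)]
\item $\E_d$ is a post-interpolant of $\alpha$ for $(\Lambda,B)$.
\item If $\LL\in\{\lo K,\lo{KT},\lo{KB},\lo{KTB}\}$, then $\alpha$ has a signed
post-interpolant for every $(\Lambda,B_\Box,B_\Diamond)$.
\end{enumerate}
These interpolants have modal depth at most $d$ and are computable in time
$2^{O(|\alpha|)}$.
\end{thm}

\begin{proof}
(1) By Proposition~\ref{prop:E}, only clause (iii) remains. Suppose that $\beta$
is compatible and $\E_d\not\models\beta$. Take the tree model of
Lemma~\ref{lem:amalg} with $k=d$. In a basic logic, an $R_a$-step increases the
depth by at most one. So Lemma~\ref{lem:truth}(b) applies with $f(j)=j$, and the
root satisfies $\alpha\wedge\neg\beta$.

(2) Assume $B_\Box\subseteq\Agt_\Box(\alpha)$ and
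$B_\Diamond\subseteq\Agt_\Diamond(\alpha)$. In Definition~\ref{def:E}, replace
$B$ by $B_\Box$ in the box conjuncts and by $B_\Diamond$ in the diamond
conjuncts. Then $\Agt_\Box(\E_k)\subseteq B_\Box$ and
$\Agt_\Diamond(\E_k)\subseteq B_\Diamond$, and the rest of
Proposition~\ref{prop:E} holds with the same proof.

The compatibility condition on agents was used only in
Lemma~\ref{lem:demand}(3), so we check that lemma again. In the four logics,
$\Sigma(\alpha)=\Sub(\alpha)\cup\{\top\}$, and only (R1) and (R2) can apply.
Hence \eqref{eq:mono} holds with $\Agt_\Box(\alpha)$ in place of $\Agt(\alpha)$,
and likewise for $\neg\beta$. A left demand has
$G\subseteq\Agt_\Diamond(\alpha)$, so
\[
G\cap\Agt_\Box(\neg\beta)=G\cap\Agt_\Diamond(\beta)\subseteq G\cap B_\Diamond .
\]
Thus its proof goes through with $B_\Diamond$ for $B$. A right demand has
$G\subseteq\Agt_\Diamond(\neg\beta)=\Agt_\Box(\beta)$, so
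$G\cap\Agt_\Box(\alpha)\subseteq G\cap B_\Box$. Thus its proof goes through with
$B_\Box$ for $B$. Lemma~\ref{lem:amalg} and the argument for (1) now apply
unchanged.
\end{proof}

\section{UIP in the Euclidean and Transitive Logics}\label{sec:euclid}

\subsection{Main theorem of the Euclidean logics}

In a Euclidean tree model, a single step may cross arbitrarily many edges. With
two agents, blocking bounds the increase in depth. With three agents it does
not, because a path of $a$-edges can alternate between the labels $\{a,b\}$ and
$\{a,c\}$.

\begin{thm}\label{thm:euclid}
Let $\LL$ be Euclidean, let $d=\md(\alpha)$, and let $N$ be the number of
$\alpha$-types. Then $\E_k$ is a post-interpolant of $\alpha$ for $(\Lambda,B)$
in each of the following cases:
\begin{enumerate}[(1)]
\item $|\Agt(\alpha)|\le2$, $\LL$ is transitive, and $k=d+1$;
\item $|\Agt(\alpha)|\le2$, $\LL\in\{\lo{K5},\lo{KD5}\}$, and $k=4d$;
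\item $|B|=1$ and $k=N+1$.
\end{enumerate}
In each case it is computable in time $2^{O(|\alpha|)}$.
\end{thm}

\begin{proof}
The time bound follows from Proposition~\ref{prop:E}. By
Corollary~\ref{cor:stable}, it suffices to show $\E_k\models\E_j$ for all $j$.

For (1) and (2), suppose $\E_k\not\models\E_j$. Apply Lemma~\ref{lem:amalg} to
the compatible formula $\beta=\E_j$. Since $\Agt(\E_j)\subseteq\Agt(\alpha)$,
the labels of the tree are among $\{a\}$, $\{b\}$ and $\{a,b\}$. We verify the
hypothesis of Lemma~\ref{lem:truth}(b). The root then satisfies
$\alpha\wedge\neg\E_j$, contrary to Proposition~\ref{prop:E}(4). We argue for
$R_a$, the case of $R_b$ being symmetric. If $xR_ay$, and $z$ is the closest
common ancestor of $x$ and $y$ (possibly one of them), then the directed path
from $z$ to $y$ consists of $a$-edges.

(1) Let $e(x)$ be the number of edges with a singleton label between the root
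and $x$. A node entered by an edge with a two-element label is blocked for all
three groups, and so it is a leaf. Hence $\dep(x)\le e(x)+1$. On a directed path
of $a$-edges, only the first edge can have a singleton label, since the later
ones leave $a$-blocked nodes. So $xR_ay$ implies $e(y)\le e(z)+1\le e(x)+1$.
Thus $f(i)=i+1$ is as required.

(2) On a directed path of $a$-edges, every edge from the third on leaves an
$a$-blocked node, and so has the two-element label $\{a,b\}$. A fifth edge would
therefore have this label and leave an $\{a,b\}$-blocked node, which is
excluded. So $xR_ay$ implies $\dep(y)\le\dep(z)+4\le\dep(x)+4$. Thus $f(i)=4i$
is as required.

(3) Let $B=\{a\}$ and let $w$ be any point. We show that the truth value of
$E_j(t)$ at $w$ is the same for all $j\ge N+1$. This is clear if
$R_a(w)=\emptyset$. Otherwise put $C=R_a^2(w)$. By \eqref{eq:euclid},
$R_a(w)\subseteq C$ and $R_a(v)=C$ for all $v\in C$. Put $X_0(t)=\top$. Each
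$X_j(t)$ is a conjunction of formulas beginning with $D_a$ or $\dia a$, so its
truth value is constant on $C$. Let $Y_j$ be the set of types $t$ for which it
is true on $C$.

A point $v\in C$ satisfies $E_j(s)$ iff it satisfies $E_0(s)$ and $s\in Y_j$.
Therefore $Y_{j+1}=F(Y_j)$ for a monotone map $F$ that does not depend on $j$.
As $Y_0$ contains all $N$ types, $Y_j=Y_N$ for all $j\ge N$. So the truth values
of $E_j(s)$ on $R_a(w)$ are the same for all $j\ge N$, which proves the claim.
For $j\le N$, use Proposition~\ref{prop:E}(3).
\end{proof}

\subsection{Failure of uniform interpolation}

The counterexamples force an infinite path, while a formula in the retained
vocabulary can describe only a bounded part of it. This idea is used for
$\lo{S4}$ in \cite{GZ} and for description logic ontologies in \cite{LW}. Here
the knowledge of one agent plays the part of the ontology.

Let $W=\mathbb N\cup\mathbb Z'$, where $\mathbb Z'$ is a disjoint copy of the
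integers, ordered above $\mathbb N$. Make $q$ true exactly at the even points of
$W$, and $p$ exactly at the even points of $\mathbb Z'$. Fix an even point
$z\in\mathbb Z'$. Numerals will denote points of $\mathbb N$. Define two
equivalence relations on $W$:
\begin{itemize}
\item the classes of $P$ are the sets $\{x,x+1\}$ for even $x$;
\item the classes of $Q$ are $\{0\}$ and the sets $\{x-1,x\}$ for even $x\ne0$.
\end{itemize}
Write $x\approx_ky$ if $x=y$, or if $x,y\ge2k$ and they have the same parity.
Call a relation $R$ \emph{tame} if, for all $k$, $x\approx_{k+1}y$ and $xRx'$
imply that $yRy'$ for some $y'\approx_kx'$.

\begin{lem}\label{lem:tame}
The identity, $W^2$, the order $\ge$, and the equivalence relations $P$, $Q$,
$P\cup(\mathbb Z')^2$ and $Q\cup(\mathbb Z')^2$ are tame. If $\theta$ has no
variable other than $q$, and $R_G$ is tame for every group $G$ occurring in
$\theta$, then $\theta$ has the same truth value at $z$ and at $2\md(\theta)$.
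\end{lem}

\begin{proof}
The identity and $W^2$ are clearly tame. For the other relations we may assume
$x\ne y$, so that $x,y\ge2k+2$. For $\ge$, take $y'=x'$ if $x'<2k$. Otherwise
take whichever of $2k$ and $2k+1$ has the parity of $x'$. In each of the four
equivalence relations, the class of a point $\ge2k+2$ contains both parities and
consists of points $\ge2k$. So these are tame as well.

By induction on formulas, points related by $\approx_k$ agree on all formulas of
depth at most $k$ that use only $q$ and tame relations. Finally,
$z\approx_k2k$.
\end{proof}

\begin{thm}\label{thm:fail}
In cases (1)--(3), some formula with agents among those named has no
post-interpolant for $(\{q,\neg q\},B)$.
\begin{enumerate}[(1)]
\item $\LL$ is Euclidean, $a,b,c$ are distinct, and $b,c\in B$. The formula has
only the variables $p$ and $q$.
\item As in (1), and $a\notin B$. The formula has only the variable $q$.
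\item $\LL\in\{\lo{K4},\lo{KD4},\lo{S4}\}$ and $a\in B$.
\end{enumerate}
Furthermore:
\begin{enumerate}[(1)]\setcounter{enumi}{3}
\item If $\LL$ is transitive or Euclidean and $a\ne b$, some formula has no
signed post-interpolant for $(\{\neg q\},\{a\},\{b\})$.
\end{enumerate}
\end{thm}

\begin{proof}
In each case we give a formula $\alpha$, compatible consequences $\beta_n$ of
$\alpha$, and an $\LL$-model on $W$ with three properties: $\alpha$ is true at
$z$; $\beta_{n+1}$ is false at $2n$ for every $n$; and every relation that an
interpolant may use is tame. A post-interpolant $\theta$ of depth $n$ would then
be true at $z$, hence at $2n$ by Lemma~\ref{lem:tame}. This contradicts
$\theta\models\beta_{n+1}$. Agents that are not mentioned receive the relation
$W^2$.

If $R_a$ is transitive or Euclidean, then any point reached by a non-empty
$R_a$-path is reached in one or two steps. In the Euclidean case this follows
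from \eqref{eq:euclid}. So $D_a\eta\wedge D_aD_a\eta$ forces $\eta$ at all such
points.

(1) Put
\begin{align*}
\eta&=p\to\dia{ab}\bigl(\neg q\wedge\dia{ac}(q\wedge p)\bigr),&
\alpha&=p\wedge\eta\wedge D_a\eta\wedge D_aD_a\eta,\\
\beta_0&=\top,&
\beta_{n+1}&=\dia b\bigl(\neg q\wedge\dia c(q\wedge\beta_n)\bigr).
\end{align*}
Suppose $\alpha$ holds at $w$. Then $\eta$ holds at every point reached from $w$
in zero or more $R_a$-steps. By induction on $n$, every such point that
satisfies $p$ also satisfies $\beta_n$. Hence $\alpha\models\beta_n$.

On $W$, put $R_a=W^2$, $R_b=Q$ and $R_c=P$. This is an $\lo{S5}$-model, and so
an $\LL$-model. Each $R_G$ is $W^2$, $P$, $Q$ or the identity. Every even
$x\in\mathbb Z'$ has $x\,Q\,(x-1)\,P\,(x-2)$, so $\alpha$ is true at $z$. The
formula $\beta_1$ is false at $0$, whose $Q$-class has no odd point. For $n>0$,
the truth of $\beta_{n+1}$ at $2n$ requires the truth of $\beta_n$ at $2n-2$. So
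$\beta_{n+1}$ is false at $2n$.

(2) Substitute $q$ for $p$ in $\alpha$, and change $R_a$ to
$\mathbb N^2\cup(\mathbb Z')^2$. Then $\alpha$ is still true at $z$. An
interpolant cannot use $a$, and the rest of the argument is unchanged.

(3) Use the formulas of (1) with $b=c=a$, and let $R_a$ be the reflexive and
transitive relation $\ge$. Again $\alpha$ is true at $z$. The truth of
$\beta_{n+1}$ at $2n$ would require $2n+2$ strictly descending steps from $2n$,
which is impossible.

(4) Put
\[
\alpha=D_a\dia{ab}\neg q\wedge D_aD_a\dia{ab}\neg q,\qquad
\beta_0=\top,\qquad\beta_{n+1}=D_a\dia b(\neg q\wedge\beta_n).
\]
If $\alpha$ holds at $w$, induction on $n$ shows that every point reached from
$w$ in zero or more $R_a$-steps satisfies $\beta_n$. On $W$, put
$R_a=P\cup(\mathbb Z')^2$ and $R_b=Q\cup(\mathbb Z')^2$. This is an
$\lo{S5}$-model, and $\alpha$ is true at $z$. An interpolant can use only $D_a$
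and $\dia b$, whose relations are tame.

We show by induction that $\beta_{n+1}$ is false on the $R_a$-class
$\{2n,2n+1\}$. For $n=0$, the $R_b$-class of $0$ has no odd point. For $n>0$,
the only odd point in the $R_b$-class of $2n$ is $2n-1$, where $\beta_n$ is
false.
\end{proof}

Case (1) with $B=\Agt$ refutes ordinary UIP, the elimination of a single
variable, for $\lo{K45}$, $\lo{KD45}$ and $\lo{S5}$ with distributed knowledge
and at least three agents. Case (2) shows that eliminating a single agent, and
no variable, can be impossible too.

\subsection{The classification}

We need one more ingredient, a lower bound on size. Exponential lower bounds for
one-agent logics, including $\lo{S5}$, are due to ten Cate, Kuijer and Wolter
\cite{CKW}; see also \cite[Section 9]{BCI}. We use a variant of their examples,
and include the proof to cover our size measure and interpolants with several
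agents.

\begin{prop}\label{prop:lower}
There are formulas $\alpha_n\models\beta_n$ of size $O(n)$ with a single agent
$a$ such that, in each of the fifteen logics, every $\theta$ in their common
variables with $\alpha_n\models\theta\models\beta_n$ has at least $2^n$
subformulas.
\end{prop}

\begin{proof}
With $i$ ranging over $1,\dots,n$, put
\begin{align*}
\alpha_n&=\dia a(r\wedge r')\wedge\bigwedge_i
 \bigl((p_i\to D_a(r'\to p_i))\wedge(\neg p_i\to D_a(r'\to\neg p_i))\bigr),\\
\beta_n&=\Bigl(\bigwedge_i\bigl((p_i\to D_aq_i)\wedge(\neg p_i\to D_a\neg q_i)\bigr)\Bigr)
 \to\dia a\Bigl(r\wedge\bigwedge_i(p_i\leftrightarrow q_i)\Bigr).
\end{align*}
A point satisfying $\alpha_n$ has a successor that satisfies $r$ and agrees with
it on all $p_i$. So $\alpha_n\models\beta_n$.

For $X\subseteq\{0,1\}^n$, let $M_X$ have the points $(\tau,0)$ for
$\tau\in\{0,1\}^n$ and $(\tau,1)$ for $\tau\in X$. All relations are universal.
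At $(\tau,\varepsilon)$, the variable $p_i$ has value $\tau_i$ and $r$ has value
$\varepsilon$. If $\tau\in X$, making $r'$ true only at $(\tau,1)$ makes
$\alpha_n$ true at $(\tau,0)$. If $\tau\notin X$, giving each $q_i$ the constant
value $\tau_i$ makes $\beta_n$ false at $(\tau,0)$. Since $\theta$ contains
neither $r'$ nor any $q_i$, it is true at $(\tau,0)$ iff $\tau\in X$.

A subformula of $\theta$ that begins with a modality has a constant truth value
on $M_X$. These values determine the value of $\theta$ at each $(\tau,0)$, and
so they determine $X$. There are $2^{2^n}$ sets $X$, so there are at least $2^n$
such subformulas.
\end{proof}

\begin{thm}[Classification]\label{thm:class}
Let $\LL$ be one of the fifteen logics and let $B\subseteq A\subseteq\Agt$. The
following are equivalent.
\begin{enumerate}[(1)]
\item Every $\alpha$ with $\Agt(\alpha)\subseteq A$ has pre- and
post-interpolants for $(\Lambda,B)$, for every $\Lambda$.
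\item $\LL$ is basic; or $\LL$ is Euclidean and either $|A|\le2$ or $|B|\le1$;
or $B=\emptyset$.
\end{enumerate}
When these hold, the interpolants can be computed in time, and hence with size,
$2^{O(|\alpha|)}$. The constant in the exponent is independent of $\Agt$. If
$B\ne\emptyset$, size $2^{\Omega(|\alpha|)}$ is necessary in the worst case.
\end{thm}

\begin{proof}
Condition (2) persists when $A$ and $B$ are replaced by $\Agt(\alpha)$ and
$B\cap\Agt(\alpha)$. So Corollary~\ref{cor:stable} and
Theorems~\ref{thm:basic} and \ref{thm:euclid} give post-interpolants within the
stated bound. Duality gives pre-interpolants.

Suppose (2) fails. If $\LL$ is Euclidean, then $|A|\ge3$ and $|B|\ge2$. Choose
distinct $b,c\in B$ and $a\in A\setminus\{b,c\}$, and apply
Theorem~\ref{thm:fail}(1). Otherwise $\LL\in\{\lo{K4},\lo{KD4},\lo{S4}\}$ and
$B\ne\emptyset$, so Theorem~\ref{thm:fail}(3) applies.

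For the lower bound, use Proposition~\ref{prop:lower} with $a\in B$, and let
$\Lambda$ consist of the literals over $r,p_1,\dots,p_n$. Then $\beta_n$ is a
compatible consequence of $\alpha_n$.
\end{proof}

\begin{thm}\label{thm:signedclass}
Let $|\Agt|\ge2$. Signed pre- and post-interpolants exist for all $\alpha$ and
all $(\Lambda,B_\Box,B_\Diamond)$ iff
$\LL\in\{\lo K,\lo{KT},\lo{KB},\lo{KTB}\}$.
\end{thm}

\begin{proof}
By Theorems~\ref{thm:basic}(2) and \ref{thm:fail}(4), only $\lo{KD}$ and
$\lo{KDB}$ remain. Take $\alpha=D_ap$ and the triple
$(\{p\},\emptyset,\emptyset)$. Then $\dia ap$ is a compatible consequence of
$\alpha$, and it is not valid. A signed post-interpolant would be a
propositional formula in $p$. On the frame with two points that see only each
other, $\alpha$ can hold at a point with either value of $p$. So the interpolant
would be valid, and could not entail $\dia ap$.
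\end{proof}

Finally, we state the result in the sequent form used in \cite{Su}. A sequent
$\Gamma\Rightarrow\Delta$ is valid if $\bigwedge\Gamma\models\bigvee\Delta$.

\begin{cor}\label{cor:sequent}
Let $\alpha=\bigwedge\Gamma\to\bigvee\Delta$, let $p$ be a variable and let $a$
be an agent. Suppose that $\LL$ is basic, or that $\LL$ is Euclidean and
$|\Agt(\alpha)|\le2$. Then one can compute in time $2^{O(|\alpha|)}$ a formula
$\mathcal A$ such that:
\begin{enumerate}[(i)]
\item $\Lit(\mathcal A)\subseteq\Lit(\alpha)\setminus\{p,\neg p\}$ and
$\Agt(\mathcal A)\subseteq\Agt(\alpha)\setminus\{a\}$;
\item $\Gamma,\mathcal A\Rightarrow\Delta$ is valid;
\item if $p$ and $a$ do not occur in $\Pi,\Theta$, and
$\Pi,\Gamma\Rightarrow\Delta,\Theta$ is valid, then
$\Pi\Rightarrow\mathcal A,\Theta$ is valid.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\mathcal A$ be the pre-interpolant of $\alpha$ that retains everything but
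$p$, $\neg p$ and $a$. For (iii), the formula
$\bigwedge\Pi\wedge\neg\bigvee\Theta$ is compatible and entails $\alpha$.
\end{proof}

For $\lo K$, $\lo{KD}$ and $\lo{KT}$, ``valid'' can be replaced here by
``derivable in the calculus of \cite{Su}''. Those calculi are sound and complete
for models with a primitive relation $R_G$ for each group, where
$R_G\subseteq R_H$ for $H\subseteq G$, each $R_{\{a\}}$ is serial in $\lo{KD}$,
and each $R_G$ is reflexive in $\lo{KT}$ \cite[Section 4]{Su}. Every
$\LL$-model is such a model. Conversely, Proposition~\ref{prop:types} holds for
such models, so their types survive the deletion procedure of
Corollary~\ref{cor:dec}. Hence the two semantics have the same satisfiable
formulas.

\section{Conclusion and Future Direction}

We have determined, for each logic of the modal cube with distributed knowledge,
the sets of input agents and retained agents for which uniform Lyndon
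interpolants always exist (Theorem~\ref{thm:class}). For at least two agents, we
have also determined the logics in which the polarities of agents can be
respected (Theorem~\ref{thm:signedclass}). In all positive cases the
interpolants have single exponentially many subformulas.

Three questions are not settled here. First, in the negative Euclidean cases, is
it decidable whether a given formula has a post-interpolant? Second, can the
depth bounds $d+1$ and $4d$ for two agents be lowered? Third, what happens when
different agents obey different logics, for instance when $\lo{S5}$ knowledge is
pooled with $\lo{KD45}$ belief?

\end{document}
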